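# The Pole of the $t-\sqrt t$ Direction and Large-Update Interior Point Algorithms with One Step Length

Claude

*Autonomous unpublished manuscript*

**Abstract** E.-Nagy and Varga reduce the duality gap of a $\mathcal P_*(\kappa)$ linear complementarity problem by a factor $\varepsilon$ in $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ iterations. They combine the transformation $\varphi(t)=t-\sqrt t$ with the two step lengths of Ai and Zhang. We ask whether the transformation alone can do the work of the second step length.

We study methods with one step length and targets at most $\tau\mu$, for a fixed $\tau\le1/4$. They start from a well-centered point and stay in the wide neighborhood $xs\ge\gamma\tau\mu e$. A pole of the search direction creates a threshold at $\gamma=1/4$.

- For fixed $\gamma<1/4$, a movable target gives the bound above.
- For $\gamma=1/4$, the fixed target $\tau\mu$ gives $O((1+\kappa)n^{7/12}\log(1/\varepsilon))$ iterations.
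- For fixed $\gamma>1/4$, every such method needs $\Omega((1+\kappa)n\log(1/\varepsilon))$ iterations in the worst case. With $\varphi(t)=t$ or $\sqrt t$, this is true for every fixed $\gamma>0$.

The lower bounds hold for large $n$ and $(1+4\kappa)n2^{-n}\le\varepsilon\le1/16$. We also answer a question of E.-Nagy and Varga on the coordinates of the vector $v$ in their fixed-step algorithm.

**Keywords** Linear complementarity problems · Large-update interior point algorithms · Algebraic equivalent transformation technique · Lower bounds

## 1 Introduction

In this paper, we examine how the transforming function affects the worst-case complexity of large-update interior point algorithms (IPAs) for sufficient linear complementarity problems (LCPs).

A large-update IPA aims at a point of the central path whose duality gap is at most a fixed fraction of the current one. For linear optimization, the method of Kojima, Mizuno and Yoshise [8] does this in a wide neighborhood, with the iteration bound $O(n\log(1/\varepsilon))$. Two ways of improving this bound are relevant here.

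The first is to strengthen the barrier. Peng, Roos and Terlaky [12] replaced the factor $n$ by $qn^{(q+1)/(2q)}$, where $q$ is the barrier degree. This becomes $\sqrt n\log n$ if $q$ grows like $\log n$. Lesaja and Roos [9] gave a unified analysis of such methods for $\mathcal P_*(\kappa)$-LCPs. Variants that choose the target adaptively are due to Peng and Terlaky [13] and to Salahi and Terlaky [16].

The second is due to Ai and Zhang [1]. They split the right-hand side of the Newton system into its positive and negative parts, give each part its own step length, and obtain the factor $\sqrt n$. Potra [14] extended this to sufficient problems.

E.-Nagy and Varga [6] combined the splitting with Darvay's algebraic equivalent transformation (AET) technique [2], using the function $\varphi(t)=t-\sqrt t$ of Darvay, Papp and Takács [4]. The resulting direction has a pole at $v_i=1/2$, and for this reason Rigó and Darvay [15] call the associated barrier positive-asymptotic. The analyses in [3, 4, 6] keep the iterates at a fixed distance from the pole.

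Near the pole, however, the direction magnifies the positive part of the right-hand side, which is also the purpose of the second step length. We therefore ask: **is the splitting still needed when $\varphi(t)=t-\sqrt t$?**

Put $K=1+4\kappa$. The table gives our bounds on the number of iterations, divided by $\log(1/\varepsilon)$, for large-update methods with one step length in the neighborhood $xs\ge\gamma\tau\mu e$. The parameters $\tau\le1/4$ and $\gamma$ are fixed, and the starting point satisfies $xs\ge\tau\mu e$. The lower bounds require large $n$ and $Kn2^{-n}\le\varepsilon\le1/16$. They allow any rule for choosing targets and step lengths.

| | $\varphi(t)=t$ or $\sqrt t$ | $\varphi(t)=t-\sqrt t$ |
|---|---|---|
| $1/4<\gamma\le1/2$ | $\Omega(Kn)$ | $\Theta(Kn)$ |
| $\gamma=1/4$ | $\Omega(Kn)$ | $O(K\sqrt n+K^{5/6}n^{7/12})$, fixed target |
| $0<\gamma<1/4$ | $\Omega(Kn)$ | $O(K\sqrt n)$, movable target |

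We also describe the approach to the threshold. For $\gamma=1/4+\delta$ with $\max\{n^{-1/2},(Kn)^{-1/3}\}\le\delta\le1/4$, the entry in the last column is $\Theta(Kn\delta)$.

We know of no earlier proof that two of these transformations differ in the order of their worst-case iteration count. The last row removes the factor $\log n$ of [9, 12, 16], and it uses a function that does not depend on $n$. These are results about large-update methods. For large $\kappa$, Ma, Végh and Vladu [10] recently obtained the smaller factor $n^{9/8}\sqrt K$ with a method that follows the central path closely.

Earlier lower bounds include the order $n^{1/3}$ of Todd and Ye [17] for long-step methods, and the nearly $\sqrt n$ bound of Deza, Nematollahi and Terlaky [5] for path following on Klee–Minty cubes. Our hard instance uses the familiar device of repeated folding, and its matrix is a relative of Murty's triangular example [11].

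Products, quotients and functions of vectors are taken componentwise. We write $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Throughout,
$$K=1+4\kappa,\qquad N=Kn,\qquad 0<\tau\le1/4.$$

Section 2 defines the problem and the steps, and Sect. 3 collects estimates for $t-\sqrt t$. Two algorithms are stated in Sect. 4 and analyzed in Sect. 5. Section 6 proves the lower bounds, Sect. 7 answers the question of [6] about $v$, and Sect. 8 concludes.

## 2 The Linear Complementarity Problem

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. We assume that $M$ is a $\mathcal P_*(\kappa)$-matrix [7], that is,
$$x^TMx+4\kappa\sum_i\big(x_i(Mx)_i\big)^+\ge0\qquad\text{for all }x\in\mathbb R^n.$$

Let $\mathcal F_+=\{(x,s)>0:s=Mx+q\}$. For a point of $\mathcal F_+$, put
$$w=xs,\qquad \mu=\frac{x^Ts}{n},\qquad u=\frac{w}{\tau\mu}.$$
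Thus $e^Tu=n/\tau$. For $0<\gamma\le1$, we use the wide neighborhood of [8] in the form
$$\mathcal N(\gamma)=\{(x,s)\in\mathcal F_+:u\ge\gamma e\}.$$

A *large-update target* is a number $\nu=\theta\tau\mu$ with $0<\theta\le1$. Given such a target, let $v=\sqrt{w/\nu}$. The AET technique assigns to $\varphi$ the function
$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)}.$$
For $\varphi(t)=t$, $\sqrt t$ and $t-\sqrt t$, it equals, respectively,
$$\frac1t-t,\qquad 2(1-t),\qquad \frac{2t(1-t)}{2t-1}=\frac12-t+\frac1{2(2t-1)}.$$
The third function is used only for $t>1/2$. All three are decreasing and satisfy
$$p(1)=0,\qquad -2\le p'(t)\le-1\quad(t\ge1).\tag{1}$$

Write $p=p(v)$. The *step with lengths* $\alpha_1>0$ and $\alpha_2\ge0$ leads to the solution $(x',s')$ of
$$s'=Mx'+q,\qquad s(x'-x)+x(s'-s)=\nu v(\alpha_1p^-+\alpha_2p^+).\tag{2}$$
This system has a unique solution [7]. A method has *one step length* if it always takes $\alpha_1=\alpha_2=\alpha$. The new point is then $(x+\alpha\Delta x,s+\alpha\Delta s)$, where $(\Delta x,\Delta s)$ is the AET direction.

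We will use an identity valid for any two points of $\mathcal F_+$. Put $r=s(x'-x)+x(s'-s)$ and $y=\frac12\log(x/s)$. Then
$$\sqrt{\frac{w_i'}{w_i}}\cosh(y_i'-y_i)=\frac12\Big(\frac{x_i'}{x_i}+\frac{s_i'}{s_i}\Big)=1+\frac{r_i}{2w_i}.\tag{3}$$
In particular, a step (2) that ends in $\mathcal F_+$ satisfies
$$\sqrt{w'/\nu}\le v+\tfrac12(\alpha_1p^-+\alpha_2p^+).\tag{4}$$

## 3 The Theoretical Background of the Algorithms

In Sects. 3–5, $\varphi(t)=t-\sqrt t$ and there is one step length. Define
$$a=\theta vp,\qquad \xi=\frac{\Delta x\Delta s}{\tau\mu},\qquad G=\frac n\tau+\|p^+\|^2.$$
After a step of length $\alpha$, we have
$$\tilde u(\alpha):=\frac{w(\alpha)}{\tau\mu}=u+\alpha a+\alpha^2\xi,\qquad u(\alpha)=\frac{\mu}{\mu(\alpha)}\,\tilde u(\alpha).$$

The first lemma describes the linear term.

**Lemma 3.1** *We have $a_i=f(v_i)(\theta-u_i)$, where $f(t)=\frac{2t^2}{(1+t)(2t-1)}$. Moreover:*

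1. *If $t\ge1$, then $8/9\le f(t)\le1$.*
2. *If $1/2<t\le1$, then $1\le f(t)\le\frac1{2t-1}\le2p(t)+1$.*
3. *Let $\theta=1$ and $d_i=u_i-1/4$. Then $a_i\le\frac1{4d_i}$. If $d_i\le1/2$, then also $a_i\ge\frac1{8d_i}$.*

**Proof** The formula for $a_i$ follows from $u=\theta v^2$. Let $c=(1+t)(2t-1)$. Then $f-1=(1-t)/c$ and $9f-8=2(t-2)^2/c$. For $1/2<t\le1$, we also have $2t^2\le1+t$ and $\frac1{2t-1}=2p(t)+2t-1$. This proves parts 1 and 2.

For $\theta=1$, we have $2d_ia_i=v_i^2(1-v_i)(2v_i+1)$. The right-hand side is at most $3\cdot\frac4{27}<\frac12$. On $[1/2,\sqrt3/2]$ it is log-concave, and it is at least $1/4$ at both endpoints. Part 3 follows. □

The second lemma bounds the quadratic term and the new duality gap.

**Lemma 3.2** *We have $\|\xi^+\|_1\le G/4$ and $\|\xi^-\|_1\le KG/4$. For $\alpha\ge0$,*
$$\frac{\mu(\alpha)}\mu\le1-\alpha\Big(\frac89(1-\theta\tau)-\frac\tau n\|a^+\|_1\Big)+\frac{\alpha^2\tau G}{4n}.$$

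**Proof** The inequality $4w_i\Delta x_i\Delta s_i\le(s_i\Delta x_i+x_i\Delta s_i)^2$ gives $\xi_i\le\theta p_i^2/4$. Since $|p(t)|\le t$ for $t\ge1$, we have $\theta\|p^-\|^2\le n/\tau$. Hence $\|\xi^+\|_1\le G/4$. The $\mathcal P_*(\kappa)$ property gives $\|\xi^-\|_1\le K\|\xi^+\|_1$.

As in [6, (12)], Lemma 3.1 yields $e^Ta^-\le\frac89\sum_i(\theta-u_i)=-\frac{8n}{9\tau}(1-\theta\tau)$. Substituting these bounds into $\mu(\alpha)/\mu=\frac\tau ne^T\tilde u(\alpha)$ completes the proof. □

## 4 The Algorithms

The first algorithm keeps the target $\tau\mu$ of [6]. It takes the longest step that the neighborhood permits, up to a cap. For a margin $\delta\in[n^{-1/2},1/4]$, let
$$\bar N=\frac{2N}\tau,\qquad \bar\alpha=\frac14\min\Big\{\frac1{\bar N\delta},\ \frac1{\bar N^{5/6}\delta^{1/2}}\Big\}.$$

> **Algorithm 1** (fixed target)
>
> Input: $M,q,\kappa,\tau,\delta$, an accuracy $\varepsilon\in(0,1)$, and a point of $\mathcal N(1)$ with $\mu=\mu_0$.
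>
> While $\mu>\varepsilon\mu_0$:
> 1. Compute the direction for $\nu=\tau\mu$.
> 2. Take the longest step $\alpha\le\bar\alpha$ whose whole segment lies in $\mathcal N(1/4+\delta)$.

The second algorithm lets coordinates of $u$ fall below $1/4$. When necessary, it lowers the target so that the pole stays below the smallest product. Adaptive targets go back to [13, 16], and the use of a potential function follows [7]. For $\gamma\in[1/5,1/4)$ and $u>\gamma e$, define
$$\psi(t)=\Big(\log\frac{1-\gamma}{t-\gamma}\Big)^+,\qquad \Psi=\sum_i\psi(u_i),\qquad \Phi=\sqrt n\log\mu+\Psi,\qquad \eta=\frac{\sqrt{1/4-\gamma}}{40}.$$
Note that $\Psi\ge0$, with equality on $\mathcal N(1)$.

> **Algorithm 2** (movable target)
>
> Input: $M,q,\tau,\gamma$, an accuracy $\varepsilon\in(0,1)$, and a point of $\mathcal F_+$ with $u>\gamma e$ and $\mu=\mu_0$.
>
> While $\mu>\varepsilon\mu_0$:
> 1. Take $\theta=1$ if this gives $v>e/2$ and $\|p^+\|\le\sqrt n$. Otherwise choose $\theta<1$ with $v>e/2$ and $\sqrt n/2\le\|p^+\|\le\sqrt n$.
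> 2. Compute the direction for $\nu=\theta\tau\mu$, and put
> $$d=\min\{1,\min_iu_i\}-\gamma,\qquad \hat K=\max\Big\{1,\frac{3\tau\|\xi^-\|_1}n\Big\},\qquad \alpha_0=\frac{\eta\tau}{4\hat K}\sqrt{\frac dn}.$$
> 3. Take the step $\alpha_0$, or any step in $(0,1]$ that ends in $\mathcal F_+$ with $u>\gamma e$ and with $\Phi$ no larger than at $\alpha_0$.

Step 1 is a scalar search and involves no linear system. Step 3 permits long steps found by a line search. Neither Algorithm 2 nor its neighborhood depends on $\kappa$.

## 5 Analysis of the Algorithms

### 5.1 The Fixed Target

A step of Algorithm 1 is *full* if $\alpha=\bar\alpha$, and *blocked* otherwise. Our lower bound on a single blocked step can be much smaller than $\bar\alpha$. However, a blocked step leaves a coordinate next to the pole, and the following step raises that coordinate quickly. We use this to show that about a third of the steps, at least, are full. Let
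$$D=\|(e-u)^+\|_1,\qquad S=\|a^+\|_1.$$

**Lemma 5.1** *Suppose that $(x,s)\in\mathcal N(1/4+\delta)$, $D\le n\delta$ and $0<\alpha\le\bar\alpha$. Then $0<\mu(\alpha)\le(1-\alpha/3)\mu$, and*
$$\|(e-\tilde u(\alpha))^+\|_1\le D-\tfrac34\alpha S+\tfrac18\bar N\alpha^2\le n\delta.\tag{5}$$

**Proof** Since $1/\delta\le n\delta$, the definition of $\bar\alpha$ gives
$$\alpha\le\frac{\tau\delta}{8K},\qquad \bar N\alpha\le\frac1{4\delta}\le\frac{n\delta}4.\tag{6}$$
If $u_i<1$, Lemma 3.1 gives $1\le f(v_i)\le\frac{2v_i+1}{4d_i}\le\frac1\delta$ and $p_i^2\le4a_i^2\le a_i/\delta$. Therefore
$$D\le S\le D/\delta\le n,\qquad G\le n/\tau+S/\delta.\tag{7}$$
By Lemma 3.2 and (6),
$$\frac{\mu(\alpha)}\mu\le1-\frac5{12}\alpha+\frac{\alpha^2}4\Big(1+\frac\tau\delta\Big)\le1-\frac\alpha3.$$

We have $\alpha f(v_i)\le1$ for all $i$, so $u_i+\alpha a_i$ lies between $u_i$ and $1$. Hence $\|(e-u-\alpha a)^+\|_1=D-\alpha S$. The quadratic term adds at most
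$$\frac{\alpha^2KG}4\le\frac{\bar N\alpha^2}8+\frac{\alpha S}4.$$
This is the first inequality of (5). The second follows from $S\ge D$ and (6). Finally, (5) implies $e^T\tilde u(\alpha)\ge n-n\delta>0$, so $\mu(\alpha)>0$. □

At the new iterate $u(\alpha)\ge\tilde u(\alpha)$, so (5) bounds the new value of $D$. Initially $D=0$, and thus the lemma applies in every iteration.

**Lemma 5.2** *A blocked step ends at a point with $\min_iu_i=1/4+\delta$, and its length is at least*
$$\alpha^*=\min\Big\{\frac1{4\delta KG},\ (KG)^{-2/3}\Big\}.$$

**Proof** By Lemma 5.1, $u(\alpha)$ is continuous on $[0,\bar\alpha]$. The vectors $x(\alpha)$ and $s(\alpha)$ stay positive as long as $u(\alpha)$ does. This proves the first claim.

Let $0<\alpha\le\bar\alpha$. By Lemma 3.1,
$$u_i+\alpha a_i-\Big(\frac14+\delta\Big)\ge\begin{cases}\alpha/(16\delta)&\text{if }d_i\le2\delta,\\[2pt] d_i/2+\alpha/(8d_i)\ge\sqrt\alpha/2&\text{if }2\delta<d_i\le1/2,\\[2pt] 1/4&\text{if }d_i>1/2.\end{cases}$$
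If also $\alpha<\alpha^*$, then
$$\alpha^2\|\xi^-\|_1\le\frac{\alpha^2KG}4<\min\Big\{\frac\alpha{16\delta},\frac{\sqrt\alpha}4\Big\}.$$
Hence $u(\alpha)\ge\tilde u(\alpha)>(1/4+\delta)e$, and the step is not blocked at $\alpha$. □

**Lemma 5.3** *Every step increases $D$ by at most $\bar N\bar\alpha^2/8$. A blocked step that directly follows a blocked step decreases $D$ by at least $\bar N\bar\alpha^2/4$.*

**Proof** The first claim follows from (5).

After a blocked step, some $d_i$ equals $\delta$. Lemma 3.1 then gives $Y:=8\delta S\ge1$. By (7),
$$KG\le\frac N\tau+\frac{KY}{8\delta^2}\le\bar NY.$$
If the current step is blocked too, Lemma 5.2 yields $\alpha\ge\frac1{4Y}\min\{(\bar N\delta)^{-1},\bar N^{-2/3}\}$. Consequently,
$$\alpha S\ge\frac1{32}\min\Big\{\frac1{\bar N\delta^2},\frac1{\bar N^{2/3}\delta}\Big\}=\frac{\bar N\bar\alpha^2}2.$$
By (6), $\bar N\alpha/8\le1/(32\delta)\le S/4$. So (5) shows that $D$ decreases by at least $\alpha S/2$. □

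**Theorem 5.1** *For $n^{-1/2}\le\delta\le1/4$, Algorithm 1 stops after at most $9\bar\alpha^{-1}\log(1/\varepsilon)+4$ iterations. For fixed $\tau$ and $\varepsilon\le1/2$, this is*
$$O\big((N\delta+N^{5/6}\delta^{1/2})\log(1/\varepsilon)\big).$$
*In particular, for $n\ge16$ and $\delta=n^{-1/2}$, it is $O\big((K\sqrt n+K^{5/6}n^{7/12})\log(1/\varepsilon)\big)$.*

**Proof** Consider an initial part of the run that contains $F$ full steps. At most $F+1$ of its blocked steps do not directly follow a blocked step. Let $F'$ be the number of the other blocked steps.

Since $D$ starts at zero and remains nonnegative, Lemma 5.3 gives $F'/4\le(2F+1)/8$. Thus $F'\le F$, and this part of the run has at most $3F+1$ steps.

By Lemma 5.1, no step increases $\mu$, and a full step multiplies it by at most $1-\bar\alpha/3$. Hence $F\le\lceil3\bar\alpha^{-1}\log(1/\varepsilon)\rceil$. □

If $K\ge\sqrt n$, the last bound of the theorem is already $O(K\sqrt n\log(1/\varepsilon))$.

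### 5.2 The Movable Target

We first check that the target exists and moves only by a bounded factor.

**Lemma 5.4** *Step 1 of Algorithm 2 can be carried out, and it gives $\theta\ge3/10$.*

**Proof** Let $u_{\min}=\min_iu_i$. On $(0,4u_{\min})$, the norm $\|p^+\|$ is a continuous nondecreasing function of $\theta$. It vanishes for $\theta\le u_{\min}$ and tends to infinity at the right endpoint. So a suitable $\theta<1$ exists whenever $\theta=1$ is rejected.

For such a $\theta$, we have $\max_ip_i\ge1/2>p(\sqrt{2/3})$. Hence $u_{\min}/\theta<2/3$, and $\theta>3\gamma/2\ge3/10$. □

**Lemma 5.5** *The step $\alpha_0$ ends in $\mathcal F_+$ with $u>\gamma e$, and it decreases $\Phi$ by at least $\eta^2\tau/(8K)$.*

**Proof** We have $G\le5n/(4\tau)$, so $\hat K\le K$ by Lemma 3.2. Also $\|a^+\|_1\le\theta\sqrt n\|p^+\|\le\theta n$. Let $0<\alpha\le\alpha_0$. Then $\alpha\le1/(16\sqrt n)$, and $\lambda:=1-\alpha(1-\theta)$ lies in $[15/16,1]$. Lemmas 3.2 and 5.4 give
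$$\frac{\mu(\alpha)}\mu\le1-\alpha\Big(\frac89-\frac{17}{36}\theta\Big)+\frac5{16}\alpha^2\le\lambda-\frac\alpha{40}.\tag{8}$$

Put $h=(u+\alpha a)/\lambda$ and $\ell=\alpha^2|\xi^-|/\lambda$. If $v_i\ge1$, then $a_i\ge\theta-u_i$, so $h_i\ge\min\{u_i,1\}$. If $v_i<1$, then $h_i\ge u_i+\alpha a_i\ge u_i$. Thus $h\ge(\gamma+d)e$ and $\psi(h_i)\le\psi(u_i)$ for all $i$. Furthermore,
$$\|\ell\|_1\le\frac{\hat Kn\alpha^2}{2\tau}\le\frac d2.$$
It follows that $\tilde u(\alpha)\ge\lambda(h-\ell)>0$ on the whole segment, so the segment lies in $\mathcal F_+$. By (8),
$$u(\alpha)\ge h-\ell\ge(\gamma+d/2)e.$$

If $v_i<1$, then $f(v_i)\le2p_i+1\le3\sqrt n$. Hence $u_i+\alpha a_i\le\theta\le1$, and
$$\psi(u_i)-\psi(h_i)\ge\log\Big(1+\frac{\alpha a_i}{u_i-\gamma}\Big).$$
By (8), the term $\sqrt n\log\mu$ decreases by at least $\log(1+\alpha\sqrt n/40)$. The function $\psi$ is nonincreasing, and it is $(2/d)$-Lipschitz on $[\gamma+d/2,\infty)$. Using $\prod_i(1+c_i)\ge1+\sum_ic_i$ for $c_i\ge0$, we obtain
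$$\Phi(\alpha)\le\Phi-\log(1+\alpha R)+\frac{\hat Kn\alpha^2}{\tau d},\qquad R=\frac{\sqrt n}{40}+\sum_i\frac{a_i^+}{u_i-\gamma}.\tag{9}$$

We claim that $dR^2\ge\eta^2n$. If $\theta=1$, then $d>1/4-\gamma$, and the first term of $R$ suffices.

Suppose that $\theta<1$. We have $a^+\ge\frac3{20}p^+$, and $u_i-\gamma\le1$ whenever $p_i>0$. The largest $p_i$ occurs at an index with $u_i-\gamma=d$. Therefore $R\ge\frac3{20}\|p^+\|_1$ and $dR\ge\frac3{20}\|p^+\|_\infty$. Multiplying these inequalities gives
$$dR^2\ge\Big(\frac3{20}\Big)^2\|p^+\|^2\ge\Big(\frac3{40}\Big)^2n\ge\eta^2n.$$

Finally, let $c=\eta^2\tau/(4\hat K)\le1/16$. At $\alpha=\alpha_0$, we have $\alpha R\ge c$, and the quadratic term in (9) equals $c/4$. Since $\log(1+c)\ge3c/4$, the decrease is at least $c/2$. □

**Theorem 5.2** *Let $1/5\le\gamma<1/4$, and let $\Psi_0$ be the initial value of $\Psi$. Algorithm 2 uses targets in $[0.3\tau\mu,\tau\mu]$, stays in $\mathcal N(\gamma)$, and stops after at most*
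$$\Big\lceil\frac{8K}{\eta^2\tau}\big(\sqrt n\log(1/\varepsilon)+\Psi_0\big)\Big\rceil$$
*iterations. For a starting point in $\mathcal N(1)$, we have $\Psi_0=0$.*

**Proof** Since $\Psi\ge0$, Lemma 5.5 gives $\sqrt n\log(\mu_k/\mu_0)\le\Psi_0-k\eta^2\tau/(8K)$ after $k$ iterations. □

For $\gamma<1/5$, we run the algorithm with the parameter $1/5$ and use $\mathcal N(1/5)\subseteq\mathcal N(\gamma)$.

## 6 Lower Bounds

In this section, $\varphi$ is any of the three functions of Sect. 2. A *run of strength $H$* is a sequence of points of $\mathcal F_+$, joined by steps (2) with large-update targets, such that every step satisfies
$$\alpha_2\|p^+/v\|_\infty\le H\alpha_1.$$
No other restriction is placed on the targets or the step lengths.

### 6.1 The Problem Instance

Let $n\ge6$, $m=\lfloor n/2\rfloor$, $A=\lceil\sqrt N\rceil$ and $b_j=2^{-j}A$. Write
$$z_0=\frac A{n-m}\sum_{i>m}x_i,\qquad z_j=x_j+s_j\quad(1\le j\le m).$$
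Consider the equations
$$s_i=x_i\quad(i>m),\qquad x_j-s_j=z_{j-1}-b_j\quad(1\le j\le m).\tag{10}$$
They determine $s$ successively as an affine function $Mx+q$ of $x$, with rational data.

To define the *starting point*, set $x_i=s_i=1$ for $i>m$. Then, for $j=1,\dots,m$ in turn, take the positive solution of (10) with $x_js_j=1$. This point lies on the central path, and $\mu=1$.

**Lemma 6.1** *The matrix $M$ of (10) is a $\mathcal P_*(\kappa)$-matrix.*

**Proof** If $s=Mx$, then (10) holds with the constants $b_j$ deleted. Hence $4x_js_j=z_j^2-z_{j-1}^2$ for $j\le m$. Let $X=\sum_{i>m}x_i^2$. Since $A^2\le2N\le4K(n-m)$, the Cauchy–Schwarz inequality gives $z_0^2\le4KX$. Thus
$$x^Ts=X+\frac{z_m^2-z_0^2}4\ge-4\kappa X\ge-4\kappa\sum_i(x_is_i)^+.\qquad\square$$

On $[0,A]$, define $T_0(z)=z$, $Z_j=T_{j-1}-b_j$ and $T_j=|Z_j|$. By induction, for $j\ge1$, the value $T_j(z)$ is the distance from $z$ to the nearest odd multiple of $b_j$. So $Z_j$ is a zigzag function with slopes $\pm1$. It takes the values $b_j$ and $-b_j$ alternately at the multiples of $b_{j-1}$, and it is affine between them.

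Call a point of $\mathcal F_+$ *$\sigma$-sharp* if $z_0\le A$ and $4w_j\le\sigma^2$ for all $j\le m$. At such a point, the differences $x_j-s_j$ follow the zigzags.

**Lemma 6.2** *At a $\sigma$-sharp point, $|x_j-s_j-Z_j(z_0)|\le2\sigma$ whenever $1\le j\le m$ and $b_j\ge8\sigma$.*

**Proof** Write $T_i$ for $T_i(z_0)$. Put $\epsilon_i=z_i-|z_{i-1}-b_i|$ and $E_j=\sum_{i=1}^j\epsilon_i$. Since $z_i^2=(z_{i-1}-b_i)^2+4w_i$, we have
$$0\le\epsilon_i\le\min\{\sigma,\sigma^2/z_i\}.$$
The triangle inequality gives $|z_i-T_i|\le E_i$. Because $x_j-s_j-Z_j(z_0)=z_{j-1}-T_{j-1}$, it suffices to prove that $E_j\le2\sigma$ whenever $b_j\ge8\sigma$.

We use induction, starting from $E_0=0$. If $E_{j-1}\le2\sigma$, then $z_i\ge|z_{i-1}-b_i|\ge T_i-2\sigma$ for $1\le i\le j$.

For $1\le i<l$, an odd multiple of $b_i$ is an even multiple of $b_l$, so $T_i+T_l\ge b_l$. Let $0\le k\le j-2$. Among any $k+2$ indices from $\{1,\dots,j\}$, two are at most $j-k$. Hence the $(k+2)$-th smallest of $T_1,\dots,T_j$ is at least $b_{j-k}/2\ge2^{k+2}\sigma$. Its index $i$ satisfies $z_i\ge2^{k+1}\sigma$, and so $\epsilon_i\le2^{-k-1}\sigma$. The index of the smallest $T_i$ contributes at most $\sigma$. Summing gives $E_j\le2\sigma$. □

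### 6.2 The Cost of Following a Zigzag

In this subsection, $b_m\le\sigma\le A/80$, and $j$ is the index with $20\sigma\le b_j<40\sigma$. Thus $2\le j\le m$. For a move between two points of $\mathcal F_+$, put $\rho=\max_ir_i^+/w_i$, with $r$ as in (3).

We first show that a move with $\rho\le1$ cannot skip the oscillations.

**Lemma 6.3** *A move with $\rho\le1$ between two $\sigma$-sharp points satisfies $|z_0'-z_0|\le\frac32b_j<60\sigma$.*

**Proof** Suppose that $|z_0'-z_0|>\frac32b_j$, and let $c$ be a multiple of $b_j$ nearest to $z_0'$. Then $|z_0-c|>b_j$. So the open interval between $c$ and $z_0$ contains an odd multiple of $b_i$ for some $1\le i\le j$. Take the smallest such $i$.

The function $Z_i$ is affine on this interval and vanishes at an interior multiple of $b_j$. Hence $|Z_i(c)|\ge b_j$, and $Z_i(z_0)$ has the opposite sign.

Assume that $Z_i(c)>0$. Then $Z_i(z_0')\ge b_j/2\ge10\sigma$. Lemma 6.2 gives $x_i'\ge8\sigma$ and $x_i-s_i\le2\sigma$. Since $\min\{x_i,s_i\}\le\sigma/2$, we get $x_i\le5\sigma/2$. Thus $x_i'/x_i>3$, which contradicts (3) and $\rho\le1$.

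If $Z_i(c)<0$, the same argument gives $s_i'/s_i>3$. □

By (3), each oscillation consumes part of the product $w_i$. The loss can be kept small only by using many moves.

**Lemma 6.4** *Consider $k$ consecutive moves between $\sigma$-sharp points, with $\rho_1,\dots,\rho_k\le1$. Suppose that the first and last values of $z_0$ differ by at least $B\sigma$, where $B\ge640$. Then*
$$k\Big(\sum_{l=1}^k\rho_l+\log\frac{w_{j-1}^{\rm first}}{w_{j-1}^{\rm last}}\Big)\ge\Big(\frac B{400}\Big)^2.$$

**Proof** Put $J=j-1$. Let $Q+1$ be the number of multiples of $4b_j$ in the closed interval between the first and last values of $z_0$. Then $Q\ge B/160-2\ge B/320$. At these multiples, $Z_J$ equals $2b_j$ and $-2b_j$ alternately.

For each multiple, select the first point at which $z_0$ has reached or passed it. By Lemma 6.3, $z_0$ is then within $\frac32b_j$ of the multiple. So $|Z_J(z_0)|\ge10\sigma$ at the selected points, with alternating signs.

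By Lemma 6.2, the quantity $x_J-s_J=2\sqrt{w_J}\sinh y_J$ also alternates in sign at these points, and its absolute value is at least $8\sigma$. Hence $|y_J|\ge1$ there. It follows that $k\ge Q$, and that the total variation of $y_J$ is at least $Q$.

Let $\Delta_l$ be the change of $y_J$ in move $l$. Take logarithms in (3), sum over the moves, and apply Jensen's inequality:
$$\sum_l\rho_l+\log\frac{w_J^{\rm first}}{w_J^{\rm last}}\ge2\sum_l\log\cosh\Delta_l\ge2k\log\cosh\frac Qk\ge\frac{2Q^2}{3k}.$$
The last step uses $\log\cosh t\ge t^2/3$ on $[0,1]$. Since $\frac23(B/320)^2\ge(B/400)^2$, the lemma follows. □

### 6.3 The Number of Iterations

**Theorem 6.1** *Let $0<\gamma\le1$, $1\le H\le\sqrt N/3000$ and $N2^{-n}\le\varepsilon\le1/16$. Consider a run of strength $H$ on the problem (10) that begins at the starting point and stays in $\mathcal N(\gamma)$. To reach $\mu\le\varepsilon$, it needs at least*
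$$10^{-9}\,\frac{N\log(1/\varepsilon)}{H+\log(1/(\gamma\tau))}$$
*iterations.*

**Proof** Stop the run at the first point with $\mu\le\varepsilon$. We show by induction that for each iterate there is an $\omega\in(0,1]$ with
$$x_i=s_i=\omega\quad(i>m),\qquad w\le\omega^2e.\tag{11}$$
This holds at the starting point. It implies that $\omega^2/2\le\mu\le\omega^2$, that $z_0=A\omega$, and that the point is $\sigma$-sharp for $\sigma=2\omega$. Before the last iterate, $b_m^2\le4N2^{-n}\le4\varepsilon<\sigma^2$. Also $\sigma\le2\le A/80$. So the results of Sect. 6.2 are available.

Consider a step from such a point, and first suppose that $\alpha_1\le1/(6H)$. Then $\rho\le H\alpha_1\le1/6$. For $i>m$, we have $v_i=\bar v:=\omega/\sqrt\nu\ge2$. By (2), these coordinates move to the common value
$$\omega'=\sqrt\nu\,\big(\bar v+\tfrac12\alpha_1p(\bar v)\big).$$
By (1),
$$(1-\alpha_1)\omega\le\omega'\le(1-\alpha_1/4)\omega.\tag{12}$$

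The function $t+\frac12\alpha_1p(t)$ is increasing on $[1,\infty)$. So (4) gives $\sqrt{w_i'}\le\omega'$ whenever $v_i\ge1$. If $v_i<1$, then (3) gives
$$\sqrt{w_i'}\le\tfrac{13}{12}\sqrt\nu\le\tfrac{13}{24}\omega\le\omega'.$$
Thus (11) is preserved. Lemma 6.3 and (12) now give $A\omega\alpha_1/4\le120\omega$, that is,
$$\alpha_1\le\frac{480}A<\frac1{6H}.\tag{13}$$

A step with $\alpha_1>1/(6H)$ cannot occur. Indeed, we could multiply both lengths by the same factor to get $\alpha_1=1/(6H)$. The shortened step ends in $\mathcal F_+$ by convexity, so the preceding argument applies to it and contradicts (13). This completes the induction.

Divide the run into consecutive blocks. A block is complete as soon as $\omega$ has fallen to at most half of its value $\omega_*$ at the beginning of the block. By (12), $\omega\ge\omega_*/4$ at that moment.

All points of a complete block are $\sigma$-sharp for $\sigma=2\omega_*$, and $z_0$ falls by at least $A\sigma/4$. By (12), the steps of the block satisfy
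$$\sum\rho\le H\sum\alpha_1\le4H\log4<6H.$$
Every product is at most $\omega_*^2$ at the beginning of the block and at least $\gamma\tau\omega_*^2/32$ at its end. Lemma 6.4, with $B=A/4\ge750$, shows that the block has at least
$$\frac{N}{1600^2\,\big(6H+\log(32/(\gamma\tau))\big)}$$
steps.

Let $L$ be the number of complete blocks. At the last iterate, $4^{-L}/2<\omega\le\sqrt{2\varepsilon}$. Hence $16^{-L}<8\varepsilon\le\varepsilon^{1/4}$, and $L\ge\frac1{12}\log(1/\varepsilon)$. Multiplying the two bounds proves the theorem. □

**Corollary 6.1** *Fix $\tau$, let $n$ be sufficiently large, and let $N2^{-n}\le\varepsilon\le1/16$. The following bounds hold for large-update runs on (10) from its starting point.*

1. *Let $\varphi(t)=t$ or $\sqrt t$, and fix $\gamma\in(0,1]$. A run in $\mathcal N(\gamma)$ with one step length needs $\Omega(N\log(1/\varepsilon))$ iterations.*
2. *Let $\varphi(t)=t-\sqrt t$ and $3000/\sqrt N\le\delta\le3/4$. A run in $\mathcal N(1/4+\delta)$ with one step length needs $\Omega(N\delta\log(1/\varepsilon))$ iterations.*
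3. *Let $\varphi$ be any of the three functions, and let $1\le\Lambda\le\sqrt N/3000$. A run with target $\tau\mu$, $\|p^+\|\le1/2$ and $\alpha_2\le\Lambda\alpha_1$ throughout needs $\Omega(N\Lambda^{-1}\log(1/\varepsilon))$ iterations.*

**Proof** In $\mathcal N(\gamma)$, every large-update target gives $v^2\ge\gamma e$. So we may take $H=2/\gamma$ in part 1 and $H=1/\delta$ in part 2. In part 3, the inequality $p(t)\ge2(1-t)$ for $t\le1$ gives $v\ge\frac34e$. We may therefore take $\gamma=9/16$ and $H=\Lambda$. □

If $\delta\ge N^{-1/3}$, then $N^{5/6}\delta^{1/2}\le N\delta$. Thus part 2 matches Theorem 5.1 for $\max\{n^{-1/2},N^{-1/3}\}\le\delta\le1/4$. Together with part 1 and Theorems 5.1 and 5.2, this proves the table in the introduction. Part 3 shows that, in the neighborhood of [6], the factor $K\sqrt n$ requires a ratio $\alpha_2/\alpha_1$ of order at least $\sqrt n$.

## 7 The Coordinates of the Vector $v$

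We return to the algorithm analyzed in [6]. It uses $\varphi(t)=t-\sqrt t$, the target $\tau\mu$, and the step lengths
$$\alpha_1=\frac1K\sqrt{\frac{\beta\tau}n},\qquad\alpha_2=1,$$
where $0<\beta\le1/2$ and $\beta\tau\le1/16$. From a central starting point, its iterates lie in $\mathcal F_+$ and satisfy
$$\|p^+\|\le\frac\beta K,\qquad v\ge\Big(1-\frac\beta{2K}\Big)e,\qquad \mu'\le\Big(1-\frac{\alpha_1}{24}\Big)\mu,\tag{14}$$
$$\frac{(x'-x)^T(s'-s)}n\ge-\kappa(1+\beta)\alpha_1^2\mu.\tag{15}$$
These facts are proved in [6, Corollaries 4.1, 5.1 and 5.2, Lemmas 5.5 and 5.9].

In their experiments, E.-Nagy and Varga saw all coordinates of $v$ stay near $1/\sqrt\tau$. They asked [6, Sect. 6.2] whether a well-centered start guarantees constant bounds $\underline\nu e\le v\le\bar\nu e$ with $\underline\nu\ge1$. The upper bound holds, but the lower bound fails.

**Theorem 7.1** *Fix $\beta$ and $\tau$ as above, and start this algorithm on the central path.*

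1. *On every $\mathcal P_*(\kappa)$-LCP with $n>\beta/\tau$, all iterates satisfy $v\le Ve$, where*
$$V=\Big[\tau\Big(1-\sqrt{\beta/(\tau n)}\Big)\Big]^{-1/2}.$$
2. *There are $c>0$ and $n_0$, depending only on $\beta$ and $\tau$, with the following property. If $n\ge n_0$ and $16N\le2^n$, then on (10), from its starting point, some iterate has $\min_iv_i\le1-c/K$.*

**Proof** For part 1, suppose that $v\le Ve$, as is true at the start. Note that $V\ge2$, and put $g(t)=-p(t)/t=1-\frac1{2t-1}$. We claim that
$$t^2\big(g(V)-g(t)^+\big)\ge\frac38\Big(1-\frac{t^2}{V^2}\Big)\qquad(3/4\le t\le V).$$
For $t<1$, the left-hand side is at least $\frac9{16}\cdot\frac23=\frac38$. For $t\ge1$, it equals
$$\frac{2t^2(V-t)}{(2V-1)(2t-1)}\ge\frac{V-t}V\ge\frac12\Big(1-\frac{t^2}{V^2}\Big).$$

Summing the claim over $t=v_i$ and using $\sum_iv_i^2=n/\tau$, we get
$$g(V)-\frac\tau n\sum_iv_i^2g(v_i)^+\ge\frac{3\tau}8\Big(1-\frac1{\tau V^2}\Big)=\frac38K\alpha_1.$$
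The positive part of the right-hand side of (2) contributes a nonnegative linear term to $\mu'$. Hence (15) gives
$$\frac{\mu'}\mu\ge1-\alpha_1g(V)+\frac38K\alpha_1^2-\frac32\kappa\alpha_1^2\ge\Big(1-\frac{\alpha_1g(V)}2\Big)^2.$$

If $v_i\ge1$, then (1) and (4) give $\sqrt{w_i'/\nu}\le V(1-\alpha_1g(V)/2)$. The same bound holds if $v_i<1$. Indeed, the left-hand side is then at most $5/4$ by (4) and (14), while the right-hand side is at least $7/4$. Dividing by $\sqrt{\mu'/\mu}$ gives $v'\le Ve$.

For part 2, run the algorithm until $\mu\le1/16$. By (14), this takes $O(K\sqrt n)$ iterations, all in $\mathcal N(9/16)$. Let $\rho^*$ be the largest value of $\|p^+/v\|_\infty$ that occurs. The run has strength $H=\max\{1,\rho^*/\alpha_1\}$.

Either $H>\sqrt N/3000$, or Theorem 6.1 gives $N/H=O(K\sqrt n)$. In both cases $H=\Omega(\sqrt n)$. For large $n$, it follows that $\rho^*=H\alpha_1=\Omega(1/K)$. The inequality $p(t)/t\le4(1-t)$ on $[3/4,1]$ completes the proof. □

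Part 1 gives $\|v^2-e/\tau\|_1\le2n(V^2-1/\tau)=O(\sqrt n)$. So at each iterate, all but $O(\sqrt n)$ coordinates lie in any fixed open interval around $1/\sqrt\tau$. Part 2 shows that the deviation of order $1/K$ below $1$ permitted by (14) does occur.

Other step lengths cannot keep both $v\ge e$ and the iteration bound of [6]. A run with target $\tau\mu$ and $v\ge e$ has strength $1$, so under the conditions of Theorem 6.1 it needs $\Omega(N\log(1/\varepsilon))$ iterations.

## 8 Conclusion

The pole of the $t-\sqrt t$ direction can replace the second step length of Ai and Zhang, provided that the target may move by a bounded factor. With a fixed target, the pole still lowers the exponent of $n$ from $1$ to at most $7/12$. With $t$ or $\sqrt t$, no large-update rule with one step length lowers this exponent in a fixed wide neighborhood.

We do not know whether $7/12$ is the best exponent for a fixed target and bounded $\kappa$. The constants in the lower bounds are large and have not been optimized. We have not tested the algorithms numerically, so the results concern worst-case growth and do not predict practical running times.
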